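\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim}{Claim}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\intg}{\mathbb{Z}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\rel}{\mathbb{R}}
\newcommand{\com}{\mathbb{C}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\alg}{\overline{\rat}}
\newcommand{\ralg}{\rel\cap\alg}
\newcommand{\Dcal}{\mathcal{D}}

\title{Robust Safety of Linear Dynamical Systems\\
with Bounded Initial Sets via Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A square matrix $M$ with real algebraic entries defines a discrete-time linear
dynamical system, with orbits $s, Ms, M^2s,\ldots$ Given a bounded semialgebraic
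set $S$ and a semialgebraic set $T$, the Robust Safety Problem asks whether, for
some $\varepsilon>0$, no orbit starting within distance $\varepsilon$ of $S$ ever
enters~$T$. Karimov showed that this problem is decidable in every dimension, that
the best margin for eventual safety is computable, and that the best margin for
safety at all times can be approximated. That proof uses o-minimality of the real
exponential field, limit shapes of sequences of sets, and Masser's bound on
multiplicative relations. We give a short proof of the whole theorem that uses none
of the three. Besides elementary algebra and topology, it needs only the
Tarski--Seidenberg theorem and Kronecker's approximation theorem. Its main step is a
covering argument that reduces the problem to matrices with non-negative eigenvalues.
\end{abstract}

\section{Introduction}

A discrete-time \emph{linear dynamical system} (LDS) evolves by repeated application
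of a matrix~$M$. The basic verification question is whether an orbit
$(M^ns)_{n\in\nat}$ stays out of a given set $T$ of unsafe points. When $T$ is a
hyperplane or a halfspace this amounts to the Skolem Problem or the Positivity Problem
for linear recurrence sequences, both of which are tied to hard questions in number
theory; see \cite{ow-positivity}.

The situation improves if safety has to survive a small perturbation of the initial
point. Write $B(S,\varepsilon)$ for the open $\varepsilon$-neighbourhood of
$S\subseteq\rel^d$, and say that a set \emph{avoids} $T$ if it is disjoint from~$T$.
The \emph{Robust Safety Problem} asks whether there is $\varepsilon>0$ such that
$M^n\cdot B(S,\varepsilon)$ avoids $T$ for every~$n$. For bounded $S$ it is settled
by the following theorem, which is the main result of \cite{karimov}.

\begin{theorem}[Karimov]\label{thm:main}
Let $M\in(\ralg)^{d\times d}$, let $S\subseteq\rel^d$ be non-empty, bounded and
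semialgebraic, and let $T\subseteq\rel^d$ be semialgebraic. Define
\begin{align*}
\mu_1&=\sup\,\{\varepsilon\ge0 : M^n\cdot B(S,\varepsilon)
        \text{ avoids $T$ for all $n$}\},\\
\mu_2&=\sup\,\{\varepsilon\ge0 : M^n\cdot B(S,\varepsilon)
        \text{ avoids $T$ for all sufficiently large $n$}\}.
\end{align*}
\begin{itemize}
\item[(a)] $\mu_2$ belongs to $(\ralg)\cup\{\infty\}$ and is effectively computable.
\item[(b)] Given a rational $\varepsilon\in(0,\mu_2)$, we can compute $N$ such that
$M^n\cdot B(S,\varepsilon)$ avoids $T$ for all $n\ge N$.
\item[(c)] If $T\neq\varnothing$, then $\mu_1\in\ralg$, we can approximate $\mu_1$
from above and from below to any precision, and we can decide whether $\mu_1=0$.
\end{itemize}
\end{theorem}

The condition $T\ne\varnothing$ is left implicit in \cite{karimov}. It is decidable,
and when it fails we simply have $\mu_1=\mu_2=\infty$.

The purpose of this paper is to give a simpler proof of Theorem~\ref{thm:main}. As in
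\cite{karimov}, we factor $M=CD$ into a scaling part $C$ and a rotation part $D$, and
consider the closure $\Dcal$ of the powers of~$D$. The original proof goes on to show
that the preimages of $T$ under $C^n$ converge to a limit shape. It establishes the
topological properties of this shape, computes it, and expresses $\mu_2$ through it.
We do not form any limit of sets. Instead we use the following observation.
\begin{quote}
If $V$ is a ball and $C^n\cdot V$ avoids $T$ for infinitely many $n$, then
$C^n\cdot V$ avoids $T$ for all large~$n$.
\end{quote}
Suppose that $B(S,\varepsilon)$ is eventually safe under~$M$. Each small enough ball
around a point of $\Dcal\cdot B(S,\varepsilon)$ lies in $D^n\cdot B(S,\varepsilon)$
infinitely often, and so by the observation it is eventually safe under~$C$. After an
arbitrarily small decrease of $\varepsilon$, finitely many such balls cover
$\Dcal\cdot B(S,\varepsilon)$. We may therefore replace $D^n$ by the fixed set $\Dcal$
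without changing~$\mu_2$. What remains is a single formula evaluated at $C^n$, and
$\mu_2$ and $N$ are both read off from its dominant terms.

The argument of \cite{karimov} passes through eleven auxiliary results and quotes four
theorems: those of Tarski--Seidenberg and Kronecker, the o-minimality of the real
exponential field \cite{wilkie}, and Masser's bound \cite{masser}. Ours has four
lemmas, each proved here in full, and quotes only the first two theorems. One of the
four, Lemma~\ref{lem:relations}, is a pigeonhole substitute for Masser's bound, and a
reader who accepts that bound can skip it. We also need no separate analysis of the
case $\mu_2=\infty$.

\paragraph{Related work.}
The closest work is \cite{karimov}, from which we take the theorem, the factorisation
$M=CD$, and the use of $\Dcal$ as an over-approximation. Such over-approximations
appear earlier in the work of Almagor et al.\ \cite{almagor} on invariants, and in that
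of D'Costa et al.\ \cite{dcosta}, whose extended version decides robust safety for a
single initial point. Both rely on o-minimality. Our covering argument
(Lemma~\ref{lem:cover}) has precursors in both: \cite{almagor} obtains a uniform bound
from a finite cover of a torus, and \cite{dcosta} localises the over-approximation at
a point, which is taken from a limit set. For a single initial point and a hyperplane
or halfspace target, robust safety was shown to be decidable by Akshay et
al.\ \cite{akshay}.

The other three lemmas are known in substance. Computing the closure of a rotation
from multiplicative relations is standard \cite{ow-positivity}.
Lemma~\ref{lem:scaling} is a one-parameter form of \cite[Lemma~11]{karimov} and
\cite[Lemma~5]{dcosta}. These invoke o-minimality alongside a comparison of dominant
terms, but the comparison is enough by itself, as is familiar from the termination
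analysis of loops \cite{frohn,hark}. Bounds on multiplicative relations are due to van
der Poorten and Loxton \cite{vdpl} and Masser \cite{masser}, among others. Our proof
of Lemma~\ref{lem:relations} gives a far weaker bound than Masser's. It combines the
classical finiteness of algebraic integers of bounded degree and size with a walk along
a segment, of the kind used in integer programming \cite{eisenbrand}.

\section{Preliminaries}

\subsection{Notation and conventions}

We write $\alg$ for the algebraic numbers and $\torus$ for the unit circle in~$\com$.
Distances are Euclidean, and $B(S,\varepsilon)$ is the set of all $x$ with
$\Vert x-s\Vert<\varepsilon$ for some $s\in S$. In particular, $B(S,0)=\varnothing$.
For a matrix $A$, a set $\Dcal$ of matrices and a set $Y$ of vectors, let
$A\cdot Y=\{Ay:y\in Y\}$ and $\Dcal\cdot Y=\bigcup_{A\in\Dcal}A\cdot Y$. A statement
about $n\in\nat$ holds \emph{eventually} if it holds for all sufficiently large~$n$.

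\subsection{Linear algebra}

Let $A\in(\ralg)^{d\times d}$. For an eigenvalue $\lambda$ of $A$, let $E_\lambda$ be
the projection of $\com^d$ onto the generalised eigenspace of $\lambda$ along the other
generalised eigenspaces. These projections are computed by linear algebra over~$\alg$.
They commute with $A$, sum to $I$, and satisfy
$\overline{E_\lambda}=E_{\overline\lambda}$ and $(A-\lambda I)^dE_\lambda=0$. By the
binomial theorem,
\begin{equation}\label{eq:powers}
A^n=\sum_{\lambda\ne0}\ \sum_{k=0}^{d-1}\binom nk\lambda^{n-k}(A-\lambda I)^kE_\lambda
\qquad\text{for all } n\ge d.
\end{equation}

\subsection{Semialgebraic sets and algebraic numbers}

By a \emph{formula} we mean a first-order formula over
$\langle\rel;0,1,<,+,\cdot\rangle$. Real algebraic numbers are definable, so we allow
them as constants. A set is \emph{semialgebraic} if some formula defines it, and to
compute the set is to compute such a formula. Complex numbers are treated as pairs of
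reals, and matrices as tuples.

\begin{theorem}[Tarski--Seidenberg, see \cite{bpr}]\label{thm:tarski}
Every formula can be effectively transformed into an equivalent Boolean combination of
inequalities $p>0$, where each $p$ is a polynomial with integer coefficients in the
free variables of the formula.
\end{theorem}

Consequently the supremum of a non-empty semialgebraic subset of $\rel$ lies in
$(\ralg)\cup\{\infty\}$ and can be computed.

\section{Reduction to scaling matrices}

Following \cite{karimov}, we call a real matrix a \emph{scaling matrix} if its
eigenvalues are real and non-negative. We first split off the rotation part of~$M$,
then study powers of scaling matrices, and finally join the two by the covering
argument.

\subsection{Multiplicative relations and Kronecker's theorem}

For $z\in(\com\setminus\{0\})^m$, $v\in\intg^m$ and $n\in\intg$, write
$z^v=z_1^{v_1}\cdots z_m^{v_m}$ and $z^{(n)}=(z_1^n,\ldots,z_m^n)$. The
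\emph{relations} of $z$ are the elements of the group $G(z)=\{v\in\intg^m:z^v=1\}$.

\begin{theorem}[Kronecker, see {\cite[Chap.~III]{cassels}}]\label{thm:kronecker}
Let $\beta,z\in\torus^m$ satisfy $G(\beta)\subseteq G(z)$. Then every neighbourhood of
$z$ contains $\beta^{(n)}$ for infinitely many $n\in\nat$.\footnote{The theorem is
often stated with a single $n\in\intg$. To get infinitely many $n\in\nat$, add to it
large integers $k$ with $\beta^{(k)}$ close to $(1,\ldots,1)$. These exist by the
Bolzano--Weierstrass theorem.}
\end{theorem}

\begin{lemma}\label{lem:relations}
Given a tuple $\beta=(\beta_1,\ldots,\beta_m)$ of non-zero algebraic numbers, we can
compute a finite generating set of $G(\beta)$.
\end{lemma}

\begin{proof}
Compute integers $q,R\ge1$ such that every $q\beta_j$ is an algebraic integer and every
conjugate of every $\beta_j$ has modulus at most~$R$. Let $\Gamma$ be the set of
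algebraic integers in $\rat(\beta_1,\ldots,\beta_m)$ whose conjugates all have modulus
at most $(qR)^m$. The degrees and the integer coefficients of their minimal polynomials
are computably bounded, so we can compute an integer $F\ge|\Gamma|$. We show that the
relations $u$ with $\Vert u\Vert_\infty\le F$, which can be listed, generate
$G(\beta)$.

Let $v\in G(\beta)$ with $\ell=\Vert v\Vert_\infty>F$. For $s=0,\ldots,\ell$ put
$w_s=\lceil sv/\ell\rceil$, rounding each coordinate, and $\gamma_s=q^m\beta^{w_s}$.
Then $\ell w_s=sv+e$ for some $e\in\{0,\ldots,\ell-1\}^m$, and hence
$\gamma_s^\ell=\prod_{j}q^\ell\beta_j^{e_j}$. This is an algebraic integer whose
conjugates have modulus at most $(qR)^{m\ell}$. Therefore $\gamma_s\in\Gamma$.

By the pigeonhole principle, $\gamma_s=\gamma_{s'}$ for some $0\le s<s'\le F$. Thus
$u=w_{s'}-w_s$ is a relation, and $\Vert u\Vert_\infty=s'-s$ lies between $1$ and~$F$.
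Each coordinate of $w_0,\ldots,w_\ell$ moves monotonically from $0$ to the
corresponding coordinate of $v$, so $\Vert v-u\Vert_1<\Vert v\Vert_1$. Induction on
$\Vert v\Vert_1$ completes the proof.
\end{proof}

\subsection{The rotation part}

\begin{lemma}\label{lem:rotation}
Given $M\in(\ralg)^{d\times d}$, we can compute $C,D\in(\ralg)^{d\times d}$ and a
compact semialgebraic set $\Dcal$ of invertible real matrices such that
\begin{itemize}
\item[(a)] $C$ is a scaling matrix and $M=CD=DC$;
\item[(b)] $D^n\in\Dcal$ for all $n\in\nat$, and every neighbourhood of every
$A\in\Dcal$ contains $D^n$ for infinitely many $n\in\nat$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda_1,\ldots,\lambda_m$ be the distinct eigenvalues of~$M$. Put
$\beta_j=\lambda_j/|\lambda_j|$ if $\lambda_j\neq0$, and $\beta_j=1$ otherwise. For
$z\in\torus^m$, the matrix $\Delta(z)=\sum_jz_jE_{\lambda_j}$ is invertible and
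commutes with~$M$. Let $D=\Delta(\beta)$ and $C=MD^{-1}$. Complex conjugation permutes
the summands of $D$, so $D$ and $C$ are real. On the generalised eigenspace of
$\lambda_j$ the matrix $C$ acts as $\beta_j^{-1}M$, whose only eigenvalue there is
$|\lambda_j|$. This gives~(a).

Let $H=\{z\in\torus^m:G(\beta)\subseteq G(z)\}$ and $\Dcal=\Delta(H)$. By
Lemma~\ref{lem:relations}, $H$ is cut out of $\torus^m$ by a finite, computable list of
equations $z^u=1$. Hence $H$ and $\Dcal$ are compact, semialgebraic and computable. As
$\beta^{(n)}\in H$ and $D^n=\Delta(\beta^{(n)})$, statement~(b) follows from
Theorem~\ref{thm:kronecker} and the continuity of~$\Delta$. It implies that the
matrices in $\Dcal$ are real.
\end{proof}

\subsection{Powers of scaling matrices}

\begin{lemma}\label{lem:scaling}
Let $C\in(\ralg)^{d\times d}$ be a scaling matrix, and let $\varphi(t,X)$ be a formula,
where $t$ ranges over $\rel$ and $X$ over $\rel^{d\times d}$.
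\begin{itemize}
\item[(a)] For each $t\in\rel$, the truth value of $\varphi(t,C^n)$ is eventually
constant.
\item[(b)] The set of $t$ for which $\varphi(t,C^n)$ is eventually true is
semialgebraic and computable.
\item[(c)] Given $t\in\rat$, we can compute $N$ such that the truth value of
$\varphi(t,C^n)$ is the same for all $n\ge N$.
\end{itemize}
\end{lemma}

\begin{proof}
The formulas satisfying all of (a)--(c) are closed under Boolean combinations, so by
Theorem~\ref{thm:tarski} we may assume that $\varphi$ is an inequality $p(t,X)>0$.
Substituting \eqref{eq:powers} and collecting terms, we compute an expression
\[
p(t,C^n)=\sum_{j=1}^{r}h_j(t)\,n^{k_j}\rho_j^n\qquad(n\ge d),
\]
where $h_j\in(\ralg)[t]$, $k_j\in\nat$, the $\rho_j$ are positive algebraic numbers,
and the pairs $(\rho_j,k_j)$ are strictly decreasing in the lexicographic order.

Fix~$t$. If all $h_j(t)$ vanish, then $p(t,C^n)=0$ for $n\ge d$, and we can take $N=d$.
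Otherwise let $i$ be least with $h_i(t)\neq0$. For $j>i$ the sequence
$g_j(n)=n^{k_j-k_i}(\rho_j/\rho_i)^n$ tends to~$0$. Hence eventually
\begin{equation}\label{eq:dominant}
\sum_{j>i}|h_j(t)|\,g_j(n)<|h_i(t)|,
\end{equation}
in which case $p(t,C^n)$ has the sign of $h_i(t)$. This proves~(a). It also proves~(b),
since the eventual truth value is determined by the signs of $h_1(t),\ldots,h_r(t)$.

For~(c), consider $g_j(n+1)/g_j(n)=(1+1/n)^{k_j-k_i}\rho_j/\rho_i$. If $k_j\le k_i$,
this ratio is always at most~$1$. If $k_j>k_i$, it decreases to $\rho_j/\rho_i<1$. We
can therefore find by search an $N\ge d$ at which \eqref{eq:dominant} holds and all
these ratios are at most~$1$. From $N$ onwards every $g_j$ is non-increasing, so
\eqref{eq:dominant} continues to hold.
\end{proof}

\subsection{The covering argument}

\begin{lemma}\label{lem:cover}
Let $M,C,D,\Dcal$ be as in Lemma~\ref{lem:rotation}, let $T\subseteq\rel^d$ be
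semialgebraic, and let $K\subseteq U\subseteq\rel^d$ with $K$ compact and $U$ open. If
$M^n\cdot U$ eventually avoids $T$, then $C^n\cdot\Dcal\cdot K$ eventually avoids~$T$.
\end{lemma}

\begin{proof}
Let $y\in\Dcal\cdot K$, and choose $A\in\Dcal$ with $A^{-1}y\in K\subseteq U$. By
continuity there is an open ball $V\ni y$, with rational centre and radius, such that
$X^{-1}\cdot V\subseteq U$ for all $X$ in a neighbourhood of~$A$. By
Lemma~\ref{lem:rotation}(b), infinitely many powers $D^n$ lie in this neighbourhood,
and for each of them
\[
C^n\cdot V\subseteq C^nD^n\cdot U=M^n\cdot U .
\]
Thus $C^n\cdot V$ avoids $T$ for infinitely many~$n$. By Lemma~\ref{lem:scaling}(a),
applied to the formula ``$X\cdot V$ avoids $T$'', it avoids $T$ eventually. Finitely
many of these balls $V$ cover the compact set $\Dcal\cdot K$.
\end{proof}

The cover is never computed. It serves only to justify the algorithm below.

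\section{Proof of Theorem~\ref{thm:main}}

Compute $C,D,\Dcal$ by Lemma~\ref{lem:rotation}. Since $\Dcal$, $S$ and $T$ are
semialgebraic, we can write down a formula $\varphi(\varepsilon,X)$ expressing that
\[
\varepsilon\ge0\quad\text{and}\quad X\cdot\Dcal\cdot B(S,\varepsilon)\text{ avoids }T.
\]
Let $Z$ be the set of all $\varepsilon$ for which $\varphi(\varepsilon,C^n)$ is
eventually true. Note that $0\in Z$, and that
\begin{equation}\label{eq:over}
M^n\cdot B(S,\varepsilon)\subseteq C^n\cdot\Dcal\cdot B(S,\varepsilon)
\qquad\text{for all $n$ and $\varepsilon$.}
\end{equation}

\begin{claim}
$[0,\mu_2)\subseteq Z\subseteq[0,\mu_2]$.
\end{claim}

\begin{proof}
The second inclusion follows from \eqref{eq:over}. For the first, let
$0\le\varepsilon<\mu_2$. There is $\varepsilon'>\varepsilon$ such that
$M^n\cdot B(S,\varepsilon')$ eventually avoids~$T$. The closure $K$ of
$B(S,\varepsilon)$ lies in $U=B(S,\varepsilon')$, and it is compact because $S$ is
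bounded. Lemma~\ref{lem:cover} now gives $\varepsilon\in Z$.
\end{proof}

\paragraph{Parts (a) and (b).}
By the Claim, $\mu_2=\sup Z$. By Lemma~\ref{lem:scaling}(b), $Z$ is semialgebraic and
computable, which proves~(a). A rational $\varepsilon\in(0,\mu_2)$ belongs to $Z$, so
Lemma~\ref{lem:scaling}(c) yields $N$ such that $\varphi(\varepsilon,C^n)$ holds for
all $n\ge N$. Together with \eqref{eq:over} this proves~(b).

\paragraph{Part (c).}
For each $n$ we can compute
\[
\varepsilon_n=\sup\,\{\varepsilon\ge0:M^n\cdot B(S,\varepsilon)\text{ avoids }T\}
\in(\ralg)\cup\{\infty\}.
\]
Because $B(S,\varepsilon)$ grows with $\varepsilon$, we have
$\mu_1=\inf_n\varepsilon_n$. As $S$ and $T$ are non-empty, $\varepsilon_0$ is finite.
Hence $\nu=\min\{\varepsilon_0,\mu_2\}$ is a computable real algebraic number with
$\mu_1\le\nu$. If $\nu=0$, then $\mu_1=0$ and we are done.

Otherwise take any rational $\varepsilon\in(0,\nu)$ and compute $N$ by~(b). Then
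$\varepsilon_n\ge\varepsilon$ for all $n\ge N$, so that
\[
\xi=\min\{\mu_1,\varepsilon\}
   =\min\{\varepsilon_0,\ldots,\varepsilon_{N-1},\varepsilon\}
\]
is a real algebraic number that we can compute. The three assertions follow.
\begin{itemize}
\item We have $\mu_1=0$ if and only if $\xi=0$.
\item We have $\xi\le\mu_1\le\xi+(\nu-\varepsilon)$, and $\nu-\varepsilon$ can be made
as small as we wish.
\item Either $\mu_1=\nu$, or $\mu_1=\xi$ for any rational $\varepsilon\in(\mu_1,\nu)$.
In both cases $\mu_1$ is algebraic.
\end{itemize}
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Scope of the argument}

Our proof still computes multiplicative relations. Some arithmetic of this kind has to
appear in any proof, because very special instances of the Robust Safety Problem
already test multiplicative independence.

\begin{proposition}\label{prop:independence}
Let $\beta\in(\torus\cap\alg)^m$. Let $\pi_1,\ldots,\pi_m$ be Gaussian primes dividing
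distinct rational primes congruent to $1$ modulo $4$, and put
$z_j=\pi_j/\overline{\pi_j}$. On $\com^m=\rel^{2m}$, let $M$ be coordinatewise
multiplication by $\beta$, and let $S=\{(1,\ldots,1)\}$ and $T=\{z\}$. Then $\mu_1=0$
if and only if $G(\beta)=\{0\}$.
\end{proposition}

\begin{proof}
Since $M$ is an isometry, $\mu_1=\inf_n\Vert\beta^{(n)}-z\Vert$. If this is $0$, then
$G(\beta)\subseteq G(z)$ by continuity, and the converse holds by
Theorem~\ref{thm:kronecker}. Finally, $G(z)=\{0\}$ by unique factorisation of Gaussian
integers.
\end{proof}

We have simplified the proof of Theorem~\ref{thm:main} and have not extended its
statement. Boundedness of $S$ is used once, to make $K$ compact in the Claim. As in
\cite{karimov}, we do not compute $\mu_1$ exactly, and we do not decide safety at the
critical radius $\varepsilon=\mu_2$; deciding safety for an arbitrary prescribed radius
is known to be Diophantine-hard \cite{akshay}. We make no claim about complexity, nor
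about the other applications of o-minimality discussed in \cite{karimov}.

\end{document}
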